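# Weighted search in the plane with few oracle calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ weighted lines and an oracle that compares a hidden point with any line, Agarwala and Fernández-Baca locate the point relative to a quarter of the weight, using three oracle calls and linear work. We show that three calls suffice for any fixed fraction below $3/8$, and that four calls suffice for one half. Three calls cannot guarantee one half. For every $r>1$, all but a $1/r$ fraction of the weight can be resolved with $\lceil 2\log_2 r\rceil+12$ calls, at most twelve more than any deterministic algorithm needs in the worst case. Our algorithms are deterministic and do $O(n)$ work on a real RAM that can extract roots of polynomials of bounded degree.

*Keywords:* Algorithms, computational geometry, multidimensional search, cuttings, lower bounds.

## 1 Introduction

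We study how many oracle calls are needed in the weighted planar form of Megiddo's multidimensional search [11]. In applications to convex optimization each call solves a subproblem [2], so calls are the main resource to be saved. We first fix the terminology.

Let $\lambda^*\in\mathbf R^2$ be an unknown point. To *resolve* an affine function $h$ is to decide whether $h(\lambda^*)$ is negative, zero or positive. The only access to $\lambda^*$ is through an oracle that resolves one affine function of our choice per call. The input is a set $\mathcal H$ of $n$ affine functions with positive weights $w(h)$ of sum $W$. *Work* means time spent outside the oracle, and logarithms are binary. Our starting point is the following result.

**Theorem 1 (Agarwala and Fernández-Baca [3])** *A subset of $\mathcal H$ of weight at least $W/4$ can be resolved with three oracle calls and $O(n)$ work.*

The proof builds on Megiddo's partition by two lines [12], and uses the third call only for lines of median slope. Even without that call, repeating the method guarantees only $7W/16$ after four calls, and takes about $4.8\log r$ calls to reduce the unresolved weight to $W/r$.

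Other known tools do better in some respects. For equally weighted lines in general position, the dual of the catline of Hubert and Rousseeuw [8] gives about one third with three calls. Searching a cutting [5] by the point location method of Seidel and Adamy [14] takes $2\log r+O(\sqrt{\log r})$ calls, but the work grows with $r$. The algorithms of [1, 2, 7] address the dependence on the dimension and do not optimize the constants in the plane. We prove the following.

**Theorem 2** *Each of the following can be done deterministically with $O(n)$ work, on a real RAM that can extract roots of polynomials of bounded degree.*

*(a) For any fixed $\delta<3/8$, resolve weight at least $\delta W$ with three calls.*

*(b) Resolve weight at least $W/2$ with four calls.*

*(c) Given $q$, resolve all but at most $64\cdot2^{-q/2}W$ of the weight with $q$ calls. The constant in the work bound does not depend on $q$.*

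**Theorem 3** *The following hold for deterministic algorithms, even with equal weights and unlimited work.*

*(a) For each $q\ge1$, in the worst case $q$ calls leave weight more than $2^{-q/2}W$ unresolved.*

*(b) Three calls cannot guarantee to resolve $9W/20$.*

*(c) Three calls chosen before any answer is known cannot guarantee a fixed fraction greater than $1/3$.*

Thus four is exactly the number of calls needed to halve the weight, and Theorem 2(c) is within twelve calls of optimal for every target fraction. The three query lines of [3] do not depend on the answers, so Theorem 2(a) is beyond any algorithm of that kind. We do not determine the best fraction for three calls. The constants in our work bounds are much larger than those of [3].

## 2 The algorithms

Constant functions need no calls and are set aside. We identify every other function with its zero line, allowing repetitions, and normalize the weights to a probability measure $\mu$ on lines. For a convex set $K$, define

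$$m(K)=\mu\{\ell:\ell\cap K\ne\emptyset\},\qquad v(K)=(\mu\times\mu)\{(\ell,\ell'):\ell\cap\ell'\text{ is a single point, lying in }K\}.$$

The algorithms rest on three geometric statements, Lemmas 2–4, which are proved in Section 3.

### 2.1 Strategies and samples

A *cut* is a nonzero affine function $g$, possibly constant. Its *sides* in an open convex set $K$ are $K\cap\{g>0\}$ and $K\cap\{g<0\}$. A *strategy* of depth $q$ is a complete binary tree of that depth with a cut at each internal node. The region of the root is the plane, and the regions of the children of a node are the two sides of its cut. The regions of the leaves are the *cells*. The *load* of the strategy is the largest value of $m$ on a cell.

To run a strategy, we descend according to the oracle's answers. On the answer zero we take the first child whose region is nonempty.

**Observation 1** *Running a strategy resolves every line that misses the cell reached.*

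*Proof.* By induction, $\lambda^*$ lies in the closure of the current region. The same holds for the whole set $F$ of points that would produce the same answers. The set $F$ is convex and relatively open. If the line of $h$ misses the cell, then $h\ge0$ on $F$ or $h\le0$ on $F$. Hence $h$ either vanishes on $F$ or has a constant strict sign there, and it suffices to evaluate $h$ at one point of $F$. ∎

We use the following theorem of Matoušek [9]. Call an intersection of at most six open or closed half-spaces of $\mathbf R^3$ a *range*. Given a multiset of $n$ points and $0<\eta<1/2$, one can find deterministically, in time $n\eta^{-O(1)}$, a subset of size $\eta^{-O(1)}$ that reproduces the proportion of points in every range to within $\eta$.

**Lemma 1** *Given $n$ lines of total weight $M$, one can find in time $n\eta^{-O(1)}$ a weighted sample of $\eta^{-O(1)}$ of them, also of total weight $M$, with the following property. For every open convex polygon $K$ with at most $s$ sides, bounded or not, the values $m',v'$ of the sample satisfy*
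$$|m'(K)-m(K)|\le(s+1)\eta M,\qquad |v'(K)-v(K)|\le\eta M^2 .$$

*Proof.* Replace a line of weight $w$ by $\lfloor nw/(\eta M)\rfloor$ copies of its coefficient vector. This changes all proportions by $O(\eta)$. Then apply the theorem just quoted.

The affine functions that are nonnegative on a nonempty $K$ form a pointed cone with at most $s+1$ generators. Triangulating this cone and its negative expresses the lines missing $K$ as a disjoint union of $O(s+1)$ ranges. This bounds the error in $m$.

Next, fix a line $\ell$ meeting $K$. Let $P,Q$ be the ends of $\ell\cap K$ in homogeneous coordinates, possibly at infinity. The lines $h$ that cross $\ell$ inside $K$ are those with $h(P)h(Q)<0$, and they form two ranges. Replacing the two factors of the product measure one at a time bounds the error in $v$. Finally, divide $\eta$ by a suitable constant. ∎

### 2.2 Three or four calls

**Lemma 2** *Every finitely supported $\mu$ has a strategy of depth three and load at most $5/8$.*

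**Lemma 3** *Every finitely supported $\mu$ has a strategy of depth four and load at most $0.496$.*

The algorithm for parts (a) and (b) of Theorem 2 is as follows.

**Step 1.** Compute the sample of Lemma 1 for a small constant $\eta$.

**Step 2.** Find a strategy for the sample as promised by Lemma 2 or Lemma 3.

**Step 3.** Run this strategy and apply Observation 1 to $\mathcal H$.

The requirement in Step 2 is a first-order formula of constant size in the coefficients of the cuts. Cylindrical algebraic decomposition [4] therefore finds a solution with a constant number of operations. The load for $\mathcal H$ exceeds the load for the sample by at most $5\eta$. Taking $5\eta\le3/8-\delta$ proves (a), and taking $5\eta\le0.004$ proves (b).

### 2.3 Any number of calls

As in Chazelle's construction of cuttings [5], we keep track of the vertices in the current region as well as the lines that meet it. The next lemma allows a combination of the two to be almost halved by each call.

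**Lemma 4** *For any finite set of weighted lines, any nonempty open convex set $K$ and any $\tau>0$, there is a cut both of whose sides $K'$ satisfy*
$$v(K')+\tau m(K')\le\tfrac12v(K)+\tau\Big(\tfrac23m(K)+\sqrt{v(K)}\Big).$$

In this subsection we use the modified weights $\mu(h)=\frac78\,w(h)/W+\frac1{8n}$, so that the number of lines falls together with their weight. For $0\le j\le q$, put
$$\beta=\frac{3\sqrt2}4,\qquad e_j=\frac1{100(j+1)^2},\qquad \kappa_j=\frac{\beta^{\,j-q}}{13}+e_j,\qquad \tau_j=2^{-j/2}\kappa_j .$$
Then $\kappa_{j+1}\le\beta\kappa_j$, and hence $\tau_{j+1}\le\frac34\tau_j$. Start with $K_0=\mathbf R^2$. For $j=0,\dots,q-1$, and as long as some line meets $K_j$, do the following.

**Step 1.** Apply Lemma 1 to the lines meeting $K_j$, with $\eta=c(j+1)^{-16}$, where $c$ is a small absolute constant.

**Step 2.** Choose a cut that minimizes the larger value of $v'+\tau_{j+1}m'$ on its two sides in $K_j$.

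**Step 3.** Call the oracle on this cut. Let $K_{j+1}$ be the side selected as in Section 2.1, and discard the lines that miss it.

At the end, the discarded lines are resolved by Observation 1.

To bound the remaining weight, let $\Phi_j=v(K_j)+\tau_jm(K_j)$ and $\psi_j=\sqrt{2^j\Phi_j}$. We prove by induction that $\psi_j\le2$. This bound implies
$$m(K_j)\le 4\cdot2^{-j/2}/\kappa_j\le400(j+1)^22^{-j/2}.\tag{1}$$

Write $M=m(K_j)$. Lemma 4, applied to the sample, and Lemma 1 give
$$\Phi_{j+1}\le\tfrac12\Phi_j+\tau_{j+1}\sqrt{\Phi_j}+E_j,\qquad E_j=\tfrac32\eta M^2+\tau_{j+1}\big((j+2)\eta+\sqrt\eta\,\big)M .$$
By (1), $2^{j+1}E_j=O(\sqrt\eta\,(j+1)^4)$, which is at most $e_j^2$ if $c$ is small enough. Therefore
$$\psi_{j+1}^2\le\psi_j^2+\sqrt2\,\kappa_{j+1}\psi_j+e_j^2\le\big(\psi_j+\kappa_{j+1}/\sqrt2+e_j\big)^2 .$$
We have $\psi_0\le1+\kappa_0/\sqrt2$, $\sum e_i<0.017$ and $\sum_{i\ge0}\beta^{-i}<17.5$. It follows that
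$$\psi_{j+1}\le1+\frac{17.5/13+0.017}{\sqrt2}+0.017<2,$$
which completes the induction.

Since $\kappa_q\ge1/13$, inequality (1) gives $m(K_q)\le52\cdot2^{-q/2}$. The unresolved part of the original weight is thus at most $\frac87\cdot52\cdot2^{-q/2}W<64\cdot2^{-q/2}W$.

It remains to bound the work. No line survives if $52\cdot2^{-q/2}<1/(8n)$, so we may cap $q$ at $O(\log n)$. The values in Step 2 depend only on the signs of the cut at the vertices of the sample, and at the two ends and one inner point of $\ell\cap K_j$ for each sampled line $\ell$. These sign patterns can be enumerated in time polynomial in the size of the sample. Thus, if $n_j\ge1$ lines meet $K_j$, iteration $j$ costs $O(n_j(j+1)^C)$ for an absolute constant $C$. Since $n_j\le8n\,m(K_j)$, the sum of these costs is $O(n)$ by (1). This proves Theorem 2(c).

## 3 Finding the cuts

We find the cuts for continuous distributions of lines and then pass to a limit. Section 3.1 describes this reduction, and Sections 3.2–3.4 prove Lemmas 2–4 in order.

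### 3.1 Smoothing

Represent lines and cuts by unit coefficient vectors. A sequence of sets *exhausts* an open set $K$ if its members lie in $K$ and each compact subset of $K$ lies in all but finitely many of them.

**Observation 2** *Let $\mu_k$ be obtained by distributing the weight of each line of $\mu$ over a neighborhood that shrinks to that line as $k\to\infty$. Let the convex sets $D_k$ exhaust the plane. Suppose that for each $k$ there is a strategy of depth $q$ in which the intersection of each cell with $D_k$ is met by lines of $\mu_k$-weight at most $b$. Then $\mu$ has a strategy of depth $q$ and load at most $b$.*

*Proof.* Pass to a subsequence along which all the cuts converge. A line that meets a cell of the limit strategy strictly separates two points of that cell. For large $k$, both points lie in $D_k$ and in the corresponding cell of the $k$th strategy, and they are separated by all the lines replacing the given one. ∎

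To *spread* a line is to distribute its weight uniformly over its translates within a small distance. When all lines have been spread, the following facts hold.

- The lines through a given point, or supporting a given compact convex set, have weight zero.
- The function $v$ is an absolutely continuous measure on the plane.
- Both $m$ and $v$ are continuous on compact convex sets in the Hausdorff metric.

An *oval* is a compact strictly convex set with nonempty interior.

### 3.2 Three calls

By Observation 2, it suffices to prove Lemma 2 when $\mu$ has a density on the space of lines. The first cut will be a line $L$. We divide each side of $L$ into four cells by three lines that do not cross on that side. Binary search among these lines takes two more calls.

**Ranks.** Rotate the coordinate axes by an angle $\theta$. Almost every line then has an equation $x=s+ay$. For $|\varphi|\le\pi/2$, put $\sigma=s\cos\varphi+a\sin\varphi$. If $|\varphi|<\pi/2$, then $\sigma$ orders the lines by their intersections with the line $L$ given by $y=\tan\varphi$.

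The distributions of $\sigma$ and $a$ have no atoms. Let $U$ and $Z$ be the ranks of $\sigma$ and $a$, that is, the values of their distribution functions. Each rank is uniform on $[0,1]$. Define
$$g(u,z)=\mu\{(U-u)(Z-z)>0\}-\tfrac12 .$$
Along any convergent sequence of parameters $(\theta,\varphi)$ the ranks converge almost everywhere, so $g$ is continuous in $(\theta,\varphi,u,z)$. Uniformity of the ranks gives
$$\mu\{U<u,\,Z<z\}=\frac{g+u+z}2-\frac14,\qquad \mu\{U>u,\,Z>z\}=\frac{g-u-z}2+\frac34.\tag{2}$$

For $\xi,\zeta\in[-\frac14,\frac14]$, define the nondecreasing triples
$$(u_1,u_2,u_3)=\Big(\tfrac38+\tfrac\xi2,\ \tfrac12+\xi,\ \tfrac58+\tfrac\xi2\Big),\qquad(z_1,z_2,z_3)=\Big(\tfrac38+\tfrac\zeta2,\ \tfrac12+\zeta,\ \tfrac58+\tfrac\zeta2\Big),$$
and write $g_{ij}=g(u_i,z_j)$.

**Choosing the parameters.** We claim that the following four functions have a common zero with $|\varphi|<\pi/2$:
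$$\begin{aligned}f_0&=2\zeta-(g_{11}+g_{13}-g_{31}-g_{33}),&\qquad f_1&=g_{11}+g_{13}+g_{31}+g_{33},\\ f_2&=2\xi-(g_{11}+g_{31}-g_{13}-g_{33}),& f_3&=g_{22}.\end{aligned}$$

The difference
$$g(u_1,z)-g(u_3,z)=\mu\{u_1<U<u_3,\ Z>z\}-\mu\{u_1<U<u_3,\ Z<z\}$$
lies in $[-\frac14,\frac14]$ and is nonincreasing in $z$. Hence $f_0$ is strictly increasing in $\zeta$ and has exactly one zero in $[-\frac14,\frac14]$. This zero depends continuously on $(\theta,\varphi,\xi)$, and we substitute it for $\zeta$.

The same bound, with $U$ and $Z$ exchanged, shows that $\pm f_2\ge0$ at $\xi=\pm\frac14$. At $\varphi=\pi/2$ we have $U=Z$, so $g_{ij}=\frac12-|u_i-z_j|$ and $f_1>0$. At $\varphi=-\pi/2$ we have $U=1-Z$, and similarly $f_1<0$.

The substitution $(\theta,\varphi,\xi)\mapsto(\theta+\pi,-\varphi,-\xi)$ replaces $U$ by $1-U$ and preserves $Z$. It therefore replaces $g_{ij}$ by $-g_{4-i,j}$. So it preserves $f_0$, and hence $\zeta$, and it negates $f=(f_1,f_2,f_3)$.

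Let $B$ be the rectangle of pairs $b=(\varphi,\xi)$, and let $\Delta$ be the unit disk with polar coordinates $(r,\theta)$. The boundary of $\Delta\times B$ is a centrally symmetric 3-sphere, and $f$ is defined on its part $\partial\Delta\times B$. Extend $f$ to the remaining part $\Delta\times\partial B$ by
$$r f(\theta,b)+(1-r)(\varphi,\xi,0).$$
This gives a continuous odd map to $\mathbf R^3$, which has a zero by the Borsuk–Ulam theorem. The signs of $f_1$ and $f_2$ on $\partial B$ exclude a zero with $r<1$, and also one with $|\varphi|=\pi/2$. The claim follows.

At the common zero we have
$$g_{22}=0,\qquad \xi+\zeta=g_{11}-g_{33},\qquad\xi-\zeta=g_{31}-g_{13}.\tag{3}$$
By (2),
$$g_{11}+g_{33}-g_{13}-g_{31}=2\mu\{u_1<U<u_3,\ z_1<Z<z_3\}\ge0.$$
Together with $f_1=0$, this yields
$$g_{11}+g_{33}\ge0\ge g_{13}+g_{31}.\tag{4}$$

**The cells.** Choose a line $M_i$ with ranks $(U,Z)=(u_i,z_i)$, for $i=1,2,3$. Above $L$, the lines $M_1,M_2,M_3$ occur from left to right. A line with $U<u_i$ and $Z<z_i$ stays to the left of $M_i$ there, and a line with $U>u_i$ and $Z>z_i$ stays to its right.

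By (2) and $g_{22}=0$, each of the two cells to the left of $M_2$ is therefore missed by weight at least
$$\tfrac38+\tfrac12g_{11}-\tfrac14(\xi+\zeta),$$
and each of the two cells to its right by weight at least
$$\tfrac38+\tfrac12g_{33}+\tfrac14(\xi+\zeta).$$
By (3), both quantities equal $\frac38+\frac14(g_{11}+g_{33})$. By (4), this is at least $\frac38$.

Below $L$, use lines with ranks $(u_i,z_{4-i})$. The same computation applies with $Z$, $\zeta$ and $g_{ij}$ replaced by $1-Z$, $-\zeta$ and $-g_{i,4-j}$. Each of these four cells is missed by weight at least $\frac38-\frac14(g_{13}+g_{31})\ge\frac38$. This proves Lemma 2. ∎

### 3.3 Four calls

In this subsection all lines are spread. A *cross* consists of two lines through a center $p$, with directions $\theta_1<\theta_2<\theta_1+\pi$. It determines four closed wedges, numbered counterclockwise from the wedge between $\theta_1$ and $\theta_2$. Their intersections $Q_1,\dots,Q_4$ with an oval $D$ are the *quadrants*. Our strategy queries one cross, and then a second cross chosen for the quadrant found.

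For a compact convex set $Q$, let $T_Q$ be the integral operator on $L^2(\mu)$ whose kernel is $1$ on the pairs of lines that cross in $Q$, and $0$ on all other pairs. Put $\rho(Q)=\|T_Q\|$. Thus $\rho(Q)$ is the spectral radius of the crossing graph of $Q$. It is monotone in $Q$. It is also continuous, because $|\rho(Q)-\rho(Q')|^2\le v(Q\triangle Q')$.

We first show that balanced crosses can be rotated. Call a function $\Psi$ on compact convex sets *admissible* if it is nonnegative and continuous, vanishes on points and on $\emptyset$, and satisfies $\Psi(Q)<\Psi(Q')$ whenever $Q\subsetneq Q'$ and $Q'$ has interior points.

**Lemma 5** *Let $D$ be an oval, let $\Psi$ be admissible, and let $\varepsilon>0$. There is a continuous family of crosses, indexed by $t\in\mathbf R$ and with centers interior to $D$, such that the four values $\Psi(Q_i)$ always differ by at most $\varepsilon$. Moreover, $p(t+1)=p(t)$ and $\theta_i(t+1)=\theta_i(t)+\pi$.*

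*Proof.* Write $\Psi_i=\Psi(Q_i)$. These values are continuous in the cross, since by strict convexity a quadrant without interior points contains at most one point.

Fix the two directions, and let $p$ range over a parallelogram that contains $D$ and has sides in those directions. The function $\Psi_2+\Psi_3-\Psi_1-\Psi_4$ has opposite signs on one pair of opposite sides, and $\Psi_3+\Psi_4-\Psi_1-\Psi_2$ has opposite signs on the other pair. By the Poincaré–Miranda theorem they have a common zero. At that zero, $\Psi_1=\Psi_3$ and $\Psi_2=\Psi_4$.

Such a center is interior to $D$. Otherwise some wedge misses the interior of $D$, and by the equalities so does the opposite wedge. Then $D$ lies in a single wedge, contradicting the other equality. The center is also unique, because moving it into any wedge strictly shrinks that quadrant and strictly enlarges the opposite one. Hence it depends continuously on the directions.

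With this center, $G=\Psi_1-\Psi_2$ is a continuous function on the annulus of pairs $(\theta_1\bmod\pi,\ \theta_2-\theta_1)$. Consider a convergent sequence of these crosses with $\theta_2-\theta_1\to0$. The values $\Psi_2$ and $\Psi_4$ tend to the values of $\Psi$ on the two parts into which the limiting line divides $D$. These values are equal, so both parts have interior points. Every limit of $Q_1$ lies in their common chord, and so has a smaller value of $\Psi$.

By compactness, $G<0$ whenever $\theta_2-\theta_1$ is small enough. Symmetrically, $G>0$ whenever it is close enough to $\pi$. On a compact subannulus with these boundary signs, approximate $G$ closely by a smooth function that has $0$ as a regular value. Its zero set is a union of disjoint circles that separates the two boundaries. One of these circles goes once around the annulus, and it gives the required family. ∎

**Lemma 6** *For every oval $D$ and every $\varepsilon>0$, some cross satisfies*
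$$m(Q_i)\le\tfrac12m(D)+\tfrac14\rho(D)+\varepsilon\qquad(i=1,\dots,4).$$

*Proof.* Suppose not, and write $\rho=\rho(D)$. Apply Lemma 5, with a small tolerance, to $m$ plus a small multiple of area. In the resulting family every quadrant has $m(Q_i)\ge m(D)/2+\rho/4+\varepsilon/2$.

Let $A_t$ be the set of lines meeting the interiors of both $Q_1$ and $Q_3$ at time $t$. Define $B_t$ likewise for $Q_2$ and $Q_4$. Since $m(Q_1)+m(Q_3)\le m(D)+\mu(A_t)$, and similarly for $B_t$, we have
$$\mu(A_t),\ \mu(B_t)\ge\rho/2+\varepsilon .$$

A line of $A_t$ has a direction in $(\theta_1,\theta_2)$, and its chord in $D$ ends in $Q_1$ and $Q_3$. A line of $B_t$ has a direction in $(\theta_2,\theta_1+\pi)$, and its chord ends in $Q_2$ and $Q_4$. The four ends alternate along $\partial D$. Thus every line of $A_t$ crosses every line of $B_t$ in $D$.

We count these crossings over many turns. A *lift* of a line is the line together with one of its direction angles in $\mathbf R$. Give each sheet of lifts a copy of $\mu$, and denote the resulting measure by $|\cdot|$. Lift $A_t$ and $B_t$ to $\tilde A_t$ and $\tilde B_t$, using the two intervals of directions above.

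These sets vary continuously in measure, since membership can change only at a line supporting a quadrant. Put $a=(\rho+\varepsilon)/2$, and choose an integer $N$ so large that $|\tilde A_t\cap\tilde A_{t-1/N}|\ge a$ for all $t$. From now on, times are multiples of $1/N$. Let $A$ and $B$ be the unions of the sets $A_t$ and $B_t$ over these times.

Fix a large integer $R$. For $0<t\le R$, let $\tilde A_t^+$ be the part of $\tilde A_t$ that lies in no $\tilde A_s$ with $0\le s<t$, and define $\tilde B_t^+$ similarly. The sets
$$\tilde A_t^+\times\tilde B_t,\qquad(\tilde A_t\cap\tilde A_{t-1/N})\times\tilde B_t^+\qquad(0<t\le R)$$
are pairwise disjoint. Indeed, for a pair in either set, $t$ is the later of the times at which its two components first appear, and the two sets for a given $t$ have disjoint first factors. By periodicity, each line of $A$ appears with at least $R$ different lifts, and so does each line of $B$. The total measure of the displayed sets is therefore at least
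$$a\sum_t\big(|\tilde A_t^+|+|\tilde B_t^+|\big)\ge a\big(R\mu(A)+R\mu(B)-2\big).$$

Each pair counted projects to a pair in $A\times B$ that crosses in $D$. The first angle lies in an interval of length $\pi R+O(1)$, and the second exceeds it by an amount in $(0,\pi)$. So each ordered pair of lines is counted at most $R+O(1)$ times. Letting $R\to\infty$, we obtain
$$\langle\mathbf 1_A,T_D\mathbf 1_B\rangle\ge a\big(\mu(A)+\mu(B)\big)\ge2a\,\|\mathbf 1_A\|\,\|\mathbf 1_B\|.$$
Hence $\rho\ge2a=\rho+\varepsilon$, a contradiction. ∎

The last ingredient is an inequality of Nordhaus–Gaddum type. The Cauchy–Schwarz inequality alone gives the bound $2$, which leaves no room for sampling. For two graphs, a strict improvement on the Cauchy–Schwarz bound was obtained by Nikiforov [13].

**Lemma 7** *The quadrants of any cross satisfy $\sum_i\rho(Q_i)<1.93$.*

*Proof.* The four kernels have disjoint supports, up to null sets. Add all remaining pairs to the first support, which cannot decrease its norm. We obtain symmetric operators $T_1,\dots,T_4$ whose sum $J$ has the constant kernel $1$. Their squared Hilbert–Schmidt norms sum to $1$.

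Since the kernels are nonnegative, $\rho_i=\|T_i\|$ is an eigenvalue of $T_i$. Let $\phi_i$ be a corresponding unit eigenfunction, and let $r_i$ be the Hilbert–Schmidt norm of $R_i=T_i-\rho_i\,\phi_i\otimes\phi_i$. With $s=\sum\rho_i\ge\|J\|=1$, we have
$$\sum r_i^2=1-\sum\rho_i^2\le1-s^2/4 .$$

Let $P$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_4$. Since $R_i\phi_i=0$, the operator $PR_iP$ has rank at most three, so its trace is at least $-\sqrt3\,r_i$. Thus
$$1\ge\operatorname{tr}(PJP)\ge s-\sqrt3\sum r_i\ge s-\sqrt{12-3s^2}.$$
It follows that $4s^2-2s-11\le0$, and so $s\le(1+3\sqrt5)/4<1.93$. ∎

*Proof of Lemma 3.* Let $D$ be a large disk. A line that avoids the center of a cross misses one of its wedges, so $\sum_i m(Q_i)\le3$. Apply Lemma 5 to $m/2+\rho/4$ plus a small multiple of area, and take any one cross of the family. By Lemma 7, each of its quadrants satisfies
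$$\tfrac12m(Q_i)+\tfrac14\rho(Q_i)\le\tfrac14\Big(\tfrac32+\tfrac{1.93}4\Big)+\varepsilon<0.4957,$$
where $\varepsilon$ can be made as small as we please.

Enclose each $Q_i$ in an oval so close to it that the strict inequality persists, and apply Lemma 6 to that oval. This gives a strategy of depth four in which the intersection of each cell with $D$ is met by weight at most $0.496$. Now let the disk grow and the spreading distance tend to zero, and apply Observation 2. ∎

### 3.4 A short balanced cut

We turn to Lemma 4. Let $D\subset K$ be an oval. Since $D$ is compact and $K$ is open, we can spread the lines so slightly that the new values $m(D)$ and $v(D)$ are at most the original values $m(K)$ and $v(K)$. Put $\Psi=v+\tau m+\varepsilon\cdot\text{area}$.

For each $x\in\partial D$ there is a unique $x^*\in\partial D$ such that the chord $xx^*$ divides $D$ into two parts with equal values of $\Psi$. The map $x\mapsto x^*$ is a continuous involution without fixed points. We can therefore parametrize $\partial D$ by the circle $\mathbf R/2\mathbf Z$ so that $x^*=x+1$. Let $t(x)$ be the weight of the lines meeting the chord $xx^*$. We shall find a point $x$ with
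$$t(x)\le\tfrac13m(D)+2\sqrt{v(D)}.\tag{5}$$

Represent each line meeting the interior of $D$ by an open arc of length at most $1$ that joins the ends of its chord. Let $N(x)$ be the weight of the arcs containing $x$. Then $N$ is continuous, and $t(x)\le N(x)+N(x+1)$.

**Observation 3** *Every closed half-circle contains a point with $N\le\sqrt{v(D)}$.*

*Proof.* We may take the half-circle to be $[0,1]$. Let $H$ be the minimum of $N$ on it. An arc $I$ containing $0$ has its right end at some $b\in(0,1)$. Let $s(I)$ be the weight of the arcs that contain both $0$ and $b$. As $I$ ranges over the arcs containing $0$, the value $s(I)$ is distributed as Lebesgue measure on $[0,N(0)]$.

Arcs of total weight at least $H-s(I)$ contain $b$ but not $0$. Each of them has one end inside $I$ and one end outside, so its line crosses the line of $I$ in $D$. Counting both orders of each pair gives
$$v(D)\ge2\int_0^H(H-s)\,ds=H^2.\qquad∎$$

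Regard $\mathbf R/2\mathbf Z$ as a round circle. By Observation 3, its center lies in the convex hull of the closed set $\{N\le\sqrt{v(D)}\}$. By Carathéodory's theorem there are two cases.

**Case 1:** The set contains two antipodal points $x$ and $x+1$. Then $t(x)\le2\sqrt{v(D)}$, and (5) holds.

**Case 2:** The set contains points $x_1,x_2,x_3$ whose triangle has the center in its interior. These points alternate with their antipodes, so an arc containing $k$ of them contains at most $k+1$ of the antipodes. Hence
$$\sum_i t(x_i)\le m(D)+2\sum_iN(x_i)\le m(D)+6\sqrt{v(D)},$$
and one of the three points satisfies (5).

For a chord satisfying (5), the common value of $\Psi$ on the two parts is
$$\tfrac12\big(\Psi(D)+\tau t(x)\big)\le\tfrac12v(D)+\tau\Big(\tfrac23m(D)+\sqrt{v(D)}\Big)+\tfrac\varepsilon2\operatorname{area}(D).$$

Now let the ovals exhaust $K$, while the spreading distance and $\varepsilon\cdot\operatorname{area}(D)$ tend to zero. Pass to a subsequence along which the cuts converge. Every original line that meets an open side of the limit cut, and every original pair that crosses in that side, is eventually counted with its full weight in the corresponding part of $D$. The inequality therefore passes to the limit. This proves Lemma 4 and completes the proof of Theorem 2. ∎

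## 4 Lower bounds

We now prove Theorem 3. On a fixed input, the branches of a deterministic algorithm on which all answers are nonzero form a strategy. If $\lambda^*$ lies in a cell, then no line meeting that cell has been resolved. It therefore suffices to bound the load from below.

For parts (a) and (b), identify the plane with an open unit hemisphere by central projection, and let $\mu$ be the uniform distribution on great circles. Related lower bounds for cuttings appear in [10]. By Crofton's formula, a convex spherical polygon of perimeter $P$ has $m=P/2\pi$.

By the proof of Lemma 1, the sets of lines that meet polygons with at most $q$ sides have finite VC-dimension. Large equally weighted samples therefore approximate $m$ uniformly on all possible cells. So it is enough to prove each bound for $\mu$ with a positive margin.

**(a)** Some cell has area $A$ with $2\pi\cdot2^{-q}\le A\le2\pi$. The spherical isoperimetric inequality $P^2\ge A(4\pi-A)$ gives $m^2\ge2^{-q}(2-2^{-q})\ge\frac32\cdot2^{-q}$ for this cell.

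**(b)** Among convex spherical $k$-gons of a given perimeter $P<2\pi$, the regular one has the largest area [6]. This area is
$$A_k(P)=2k\arcsin\frac{\cos(\pi/k)}{\cos(P/2k)}-(k-2)\pi .$$
We have $A_3(1.1\pi)<0.70$ and $A_4(1.1\pi)<0.86$. By continuity, the same bounds hold for some $P_0$ slightly greater than $1.1\pi$.

Suppose that all cells of a strategy of depth three have perimeter at most $P_0$. Some region at depth two has area at least $\pi/2$. If it is a triangle, the last cut leaves at most one triangle and one polygon with at most four sides. Otherwise it is a lune or a hemisphere, and the last cut must leave two triangles, since any other outcome contains a part of perimeter $2\pi$. In both cases its area is less than $0.70+0.86<\pi/2$, a contradiction. Hence the load is at least $P_0/2\pi>11/20$.

**(c)** Take $n$ equally weighted lines, with no two parallel and no three concurrent. Additional queries cannot hurt, so we may assume that the three queries are distinct lines. Together with the line at infinity they form a projective arrangement with at most six vertices. All but at most twelve input lines avoid these vertices, and each such line meets four cells.

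If the arrangement has three or four concurrent lines, it has at most six cells. Otherwise it has four triangles and three quadrilaterals, and every edge separates a triangle from a quadrilateral. Each line that avoids the vertices then meets two of the three quadrilaterals. In both cases some cell is met by at least $2(n-12)/3$ lines. Letting $n$ grow completes the proof. ∎
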